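\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rna}{R^{na}}

\begin{document}
\sloppy

\title{Zero-Delay Relaying: From the Nonanticipative Rate Distortion Function to Causal Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much of the benefit of zero-delay source-channel matching is left after relaying. Take a stationary source on a Polish alphabet, with a nonnegative single letter distortion and a finite information Nonanticipative Rate Distortion Function (NRDF) $R=\Rna(D)$. Let $r^c(D)$ be the least entropy rate of a causal code. The source is sent without delay over $L$ independent memoryless or white Gaussian links in tandem, each of capacity at most $C$. The nodes have unlimited memory and shared randomness, and each link may have its own noiseless feedback. We prove that $C\geq r^c(D)-\log^{(L)}R-7$ nats, where $\log^{(L)}$ is the $L$-fold iterated logarithm. In the worst case over sources and links, this is sharp up to an absolute constant for every $L$. We also prove that two links can work at $C=R$ only if $r^c(D)=R$, and that $C\geq r^c(D)-o(1)$ as $L\to\infty$. White Gaussian links with feedback and unlimited bandwidth attain the last bound, so $r^c(D)$ is the exact limiting energy per link of a long line of such links.
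\end{abstract}

\section{Introduction}

Two functions govern the reproduction of a source without delay. The information NRDF $\Rna(D)$ \cite{skc,gp} minimizes mutual information over test channels that do not look ahead. The Optimal Performance Theoretically Attainable (OPTA) by causal codes, $r^c(D)$ \cite{ng}, minimizes entropy over deterministic maps that do not look ahead. Stavrou, Kourtellaris and Charalambous \cite{skc} use the inequality $\Rna(D)\leq r^c(D)$ to study the rate loss of causal codes. They give $\Rna(D)$ an operational meaning by matching the source to a noisy channel, as in \cite{grv,tsm}. A matched channel saves $r^c(D)-\Rna(D)$ nats per sample over the best causal code. We ask how much of this saving survives when the signal crosses several links.

If delay is free, a line of links is as good as its weakest link. At zero delay, the traditional advice is to regenerate digitally at every relay \cite{ops}. The rigorous results behind this advice concern particular channels. Linear relays can be suboptimal on Gaussian links \cite{lm,zaidi}. Long cascades of discrete channels with a fixed block length retain only a zero-error rate \cite{nft}. Long cascades of scalar power-limited Gaussian channels lose all information \cite{pw}. The case in which delay grows with the number of links is studied in \cite{dom}. To our knowledge, the only converse available for all sources and all links of capacity $C$ is the cut-set bound $C\geq\Rna(D)$.

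We prove the following for stationary sources with $\Rna(D)<\infty$, when feedback is confined to individual links.

\smallskip
\noindent{\bf (R1)} {\it Matching over two links.} Two links of capacity $\Rna(D)$ can deliver distortion $D$ only if causal codes already attain the NRDF. Theorem~\ref{th:relay} is a quantitative form of this statement.

\noindent{\bf (R2)} {\it An iterated logarithm law.} Among sources with $\Rna(D)\leq R$, the largest saving possible over $L$ links is $\log^{(L)}R+O(1)$, uniformly in $L$ and $R$. It is about $\log R$ for one link, $\log\log R$ for two, and so on (Theorems~\ref{th:log} and \ref{th:sharp}).

\noindent{\bf (R3)} {\it Long lines.} Beyond $\log^*R$ links, the saving is at most $18/\sqrt{L-\log^*R}$. On white Gaussian links with feedback and unlimited bandwidth, the least energy per link therefore tends to $r^c(D)$ (Theorem~\ref{th:line}).

\noindent{\bf (R4)} {\it Markov sources.} For irreducible aperiodic finite Markov sources with bounded distortion, we identify the limiting distortion of a long line of identical discrete memoryless channels (Theorem~\ref{th:dmc}). We also show that the binary Markov source of \cite{skc} cannot be matched to two links at any $0<D<\frac12$.

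\smallskip
The case $L=1$ of {\bf (R2)} is known in substance. It is the logarithmic overhead of channel simulation \cite{hjmr,bg,leg}, whose causal form is given in \cite{ack}. Our contribution concerns $L\geq2$. We use the Poisson representation of \cite{leg}, and the device of reading one Poisson process through two distributions \cite{la}. Statement {\bf (R1)} is akin to the extraction of common information from three variables that nearly satisfy all three Markov conditions \cite{mmrv}. That extraction uses long blocks of independent copies, which zero delay does not allow.

\section{Multi-Link NRDF on Abstract Spaces}

In this section, we define the information measure of a line of links.

\noindent{\bf Notation.} Alphabets are Polish, logarithms are natural, and $h$ is the binary entropy function. Over a horizon $n$ we write $U=(U_1,\ldots,U_n)$, with initial segments $U_{\leq t}$ and $U_{<t}$. Put $\log^{(1)}x=\log\max\{x,1\}$ and $\log^{(j+1)}x=\log^{(1)}(\log^{(j)}x)$. Let $\log^*x$ be the least $j\geq1$ with $\log^{(j)}x\leq1$.

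\noindent{\bf Source and Distortion.} The source $X_1,X_2,\ldots$ is stationary, and $\rho:{\cal X}\times{\cal Y}\to[0,\infty]$ is measurable. The distortion of a reproduction $Y$ is $\frac1n\sum_t\E\rho(X_t,Y_t)$. Distortion levels $D$ are finite.

\noindent{\bf Nonanticipative Chains.} A kernel between sequences is {\it nonanticipative} if, for each $t$, the law of its first $t$ outputs depends only on its first $t$ inputs. This property is preserved by composition. Such a kernel factors into one conditional distribution per letter \cite[Sec.~II]{skc}, so its output can be generated causally from its input and independent noise. An {\it $L$-link chain} is a Markov chain of sequences
\[
X=U^{(0)}\to U^{(1)}\to\cdots\to U^{(L)}=Y
\]
with nonanticipative kernels and arbitrary intermediate alphabets. Its {\it rate} is $\max_i\frac1nI(U^{(i-1)};U^{(i)})$. A {\it causal code} is a sequence of measurable maps $Y_t=f_t(X_{\leq t})$, and its rate is $\frac1nH(Y)$.

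\begin{definition}($L$-link NRDF)
$\Rna_L(D)$ is the infimum of the rates of $L$-link chains, of any horizon, with distortion at most $D$. The OPTA $r^c(D)$ is the same infimum over causal codes.
\end{definition}

By subadditivity in the horizon, $\Rna_1(D)$ is the NRDF rate $\Rna(D)$ of \cite{skc}. Merging two adjacent links does not increase the rate of a chain. A causal code gives a chain with $U^{(1)}=\cdots=U^{(L)}$. Hence
\begin{equation}\label{eq:order}
\Rna(D)=\Rna_1(D)\leq\Rna_2(D)\leq\cdots\leq r^c(D).
\end{equation}

\begin{lemma}\label{lem:ts}(Time sharing)
Let $Z$ be independent of $X$, and let $Y$ have distortion at most $D$, averaged over $Z$. If each value of $Z$ selects an $L$-link chain, then
\[
\Rna_L(D)\leq\max_i\tfrac1nI(U^{(i-1)};U^{(i)}|Z).
\]
If each value selects a causal code, then $r^c(D)\leq\frac1nH(Y|Z)$.
\end{lemma}
\begin{proof}
We may assume the bound is finite. For each $z$, form the vector of the distortion and the $L$ mutual informations. The mean of an integrable random vector is a convex combination of finitely many of its values. Approximate the weights by rationals, rounding down all except the weight of a point of least distortion. The distortion stays at most $D$.

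Run the selected chains on consecutive blocks in these proportions, with independent noises. Each block has the same source law, and the mutual information across a product kernel is at most the sum over its factors. This proves the first claim. The second follows in the same way from subadditivity of entropy.
\end{proof}

\section{Bounds on the Multi-Link NRDF and Sharpness}

In this section, we turn a chain into a causal code and bound the increase in rate. Fix a chain with distortion at most $D$ and rate $C<\infty$.

\noindent{\bf Information Densities.} For $0\leq i\leq L-1$, put $a_i=\frac1nI(U^{(i)};Y)$. By data processing,
\begin{equation}\label{eq:a}
\Rna(D)\leq a_0\leq a_1\leq\cdots\leq a_{L-1}\leq C.
\end{equation}
Let $\nu_t$ be the conditional law of $Y_t$ given $Y_{<t}$. Since $a_i<\infty$, the conditional law of $Y_t$ given $(U^{(i)},Y_{<t})$ almost surely has a density $q_t^{(i)}$ with respect to $\nu_t$. We take a jointly measurable version, which depends only on $(U^{(i)}_{\leq t},Y_{<t})$. The variables $\ell^{(i)}_t=\log q^{(i)}_t(Y_t)$ are integrable, and the chain rule gives
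\begin{equation}\label{eq:chain}
\textstyle\sum_t\E\ell_t^{(i)}=na_i.
\end{equation}

\noindent{\bf Poisson Codes.} Choose measurable maps $F_t(y_{<t},\cdot)$ that carry the uniform law on $[0,1]$ to $\nu_t(\cdot|y_{<t})$. Let $\Pi_t=\{(\omega_{t,k},\tau_{t,k})\}_{k\geq1}$, $1\leq t\leq n$, be Poisson processes of unit intensity on $[0,1]\times(0,\infty)$. They are independent of each other and of the chain. Write $\Pi=(\Pi_1,\ldots,\Pi_n)$.

Given $y_{<t}$ and a probability density $q$ with respect to $\nu_t$, assign to point $k$ the {\it letter} $F_t(y_{<t},\omega_{t,k})$ and the {\it score}
\[
\sigma_k=\tau_{t,k}\big/q\big(F_t(y_{<t},\omega_{t,k})\big)\in(0,\infty].
\]
By the mapping theorem, the pairs (letter, score) with finite score form a Poisson process of intensity $q\,d\nu_t\times d\sigma$ \cite{leg}. Thus the finite scores form a Poisson process of unit rate. The least score is standard exponential and independent of its letter, which has density $q$.

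The {\it Poisson code at node $j$} generates $U^{(1)},\ldots,U^{(j)}$ from $X$ as in the chain. At time $t$ it picks the index $K_t$ of least score for $q^{(j)}_t$, evaluated at its own past outputs, and it outputs the letter of that point. By induction on $t$, the output has the same joint law with $U^{(0)},\ldots,U^{(j)}$ as $Y$ has in the chain, so we also call it $Y$. Fixing $\Pi$ and the noises of the first $j$ kernels leaves a causal code. Lemma~\ref{lem:ts} therefore gives
\begin{equation}\label{eq:code}
n\,r^c(D)\leq H(K|\Pi).
\end{equation}

We bound such entropies as follows. Let $J$ be discrete and let $w_k\geq0$ be measurable with respect to a $\sigma$-algebra ${\cal G}$, with $\E\sum_kw_k<\infty$. Jensen's inequality, applied to $w_J/P(J|{\cal G})$, yields
\begin{equation}\label{eq:kraft}
\textstyle H(J|{\cal G})\leq\E\log(1/w_J)+\log\E\sum_kw_k.
\end{equation}

\begin{lemma}\label{lem:near}(Neighboring nodes)
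For $0\leq i\leq L-2$ and $\delta=a_{i+1}-a_i$,
\begin{equation}\label{eq:near}
r^c(D)\leq C+\delta+2\sqrt\delta.
\end{equation}
Moreover, for every $L\geq1$,
\begin{equation}\label{eq:one}
r^c(D)\leq a_0+\log(1+a_0)+1.
\end{equation}
\end{lemma}
\begin{proof}
We also allow $i=-1$, with $U^{(-1)}$ constant, $q_t^{(-1)}\equiv1$ and $a_{-1}=0$. Use the Poisson code at node $i+1$. Its indices are functions of $(U^{(i+1)},\Pi)$, and $\Pi$ is independent of $(U^{(i)},U^{(i+1)})$. Hence
\begin{align}
H(K|\Pi)&=I(U^{(i)};K|\Pi)+H(K|U^{(i)},\Pi)\nonumber\\
&\leq I(U^{(i)};U^{(i+1)})\nonumber\\
&\quad+\textstyle\sum_tH(K_t|K_{<t},U^{(i)},\Pi).\label{eq:split}
\end{align}

Fix $t$ and $\beta>1$. Let $\sigma_k$ be the scores for the density $q^{(i)}_t$ of the {\it preceding} node, and let $\sigma_*$ be their minimum. The weights $w_k=(\sigma_*/\sigma_k)^\beta$ are functions of $(K_{<t},U^{(i)},\Pi)$. Since $\Pi_t$ is independent of $(U^{(i)},U^{(i+1)},Y_{<t})$, the finite scores form a Poisson process of unit rate. Therefore
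\[
\E\sum_kw_k=1+\E\int_{\sigma_*}^\infty\Big(\frac{\sigma_*}{s}\Big)^\beta ds=\frac{\beta}{\beta-1}.
\]
Let $\sigma_*'$ be the least score for $q_t^{(i+1)}$. It is attained at $K_t$, so
\[
\sigma_{K_t}=\sigma_*'\exp\big(\ell_t^{(i+1)}-\ell_t^{(i)}\big).
\]
Both $\sigma_*$ and $\sigma_*'$ are standard exponential, so their mean logarithms cancel. This gives
\[
\E\log(1/w_{K_t})=\beta\,\E\big(\ell_t^{(i+1)}-\ell_t^{(i)}\big).
\]
Combining (\ref{eq:chain})--(\ref{eq:kraft}) with (\ref{eq:split}), we obtain
\[
r^c(D)\leq\tfrac1nI(U^{(i)};U^{(i+1)})+\beta\delta+\log\frac{\beta}{\beta-1}.
\]
For (\ref{eq:near}), take $\beta=1+\delta^{-1/2}$. For (\ref{eq:one}), take $i=-1$ and $\beta=1+1/a_0$. If $\delta=0$, let $\beta\to\infty$.
\end{proof}

Inequality (\ref{eq:one}) is a form of the known one-link bound \cite{leg,ack}. For $R=\Rna(D)<\infty$, it gives
\begin{equation}\label{eq:gap}
r^c(D)-R\leq\log(1+R)+1\leq\log^{(1)}R+2.
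\end{equation}
In particular, every term in (\ref{eq:order}) is then finite.

\begin{theorem}\label{th:relay}(Relaying inequality)
Suppose $\Rna(D)<\infty$ and $L\geq2$. Put $\delta_L=(\Rna_L(D)-\Rna(D))/(L-1)$. Then
\[
r^c(D)\leq\Rna_L(D)+\delta_L+2\sqrt{\delta_L}.
\]
Consequently, $\Rna_L(D)=\Rna(D)$ if and only if $r^c(D)=\Rna(D)$.
\end{theorem}
\begin{proof}
By (\ref{eq:a}), one of the $L-1$ increments $a_{i+1}-a_i$ is at most $(C-\Rna(D))/(L-1)$. Apply (\ref{eq:near}) to it, and let $C$ tend to $\Rna_L(D)$. The equivalence follows from this inequality and (\ref{eq:order}).
\end{proof}

When the increments are large, a better bound comes from the integer {\it levels} $M^{(i)}_t=\lceil\ell_t^{(i)}\rceil$. Put
\[
b_i=\tfrac1nH(M^{(i)}|Y),\qquad\kappa(x)=\log\big(2e(x+2)\big).
\]
The levels are integrable, so $b_i<\infty$. Quantized likelihood ratios are used for channel synthesis in \cite{sw}; see \cite{fhal} for related one-shot bounds.

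\begin{lemma}\label{lem:lev}(Levels)
For $0\leq i\leq L-2$,
\begin{align}
r^c(D)&\leq a_0+b_0+1+e^{-1},\label{eq:l1}\\
b_0&\leq b_i+\kappa(a_i-a_0),\label{eq:l2}\\
a_i+b_i&\leq C+\kappa(a_{i+1}-a_i).\label{eq:l3}
\end{align}
\end{lemma}
\begin{proof}
Use the Poisson code at node $0$. Every index sequence $k=(k_1,\ldots,k_n)$ determines a sequence $y(k)$ by the recursion $y_t=F_t(y_{<t},\omega_{t,k_t})$. Let $p(m|y)$ be the conditional law of $M^{(0)}$ given $Y$, and set
\[
w_k=\sum_{m\in\mathbb Z^n}p(m|y(k))\prod_t\exp\big(-m_t-\tau_{t,k_t}e^{-m_t}\big).
\]
Each factor of the product is a probability density in $\tau_{t,k_t}$. The $\Pi_t$ are independent, so Campbell's formula gives $\E\sum_kw_k=1$.

Keep only the term $m=M^{(0)}$ in $w_K$. We have $\tau_{t,K_t}=\sigma_*e^{\ell_t^{(0)}}$, where the least score $\sigma_*$ has mean one and is independent of $(X,Y_{\leq t})$. With $u_t=M_t^{(0)}-\ell_t^{(0)}\in[0,1)$, it follows that
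\[
\textstyle\E\log(1/w_K)\leq nb_0+\sum_t\E\big(\ell_t^{(0)}+u_t+e^{-u_t}\big).
\]
Since $u_t+e^{-u_t}\leq1+e^{-1}$, (\ref{eq:chain})--(\ref{eq:kraft}) give (\ref{eq:l1}).

Next, let $i\leq j\leq L-1$. Given $(U^{(i)},U^{(j)},Y_{<t})$, the letter $Y_t$ has density $q_t^{(j)}$. Hence $\E\exp(\ell_t^{(i)}-\ell_t^{(j)})\leq1$. As $\max\{x,0\}\leq e^{x-1}$, the positive part of $\ell_t^{(i)}-\ell_t^{(j)}$ has mean at most $e^{-1}$. Thus
\[
\textstyle\frac1n\sum_t\E\big|M_t^{(j)}-M_t^{(i)}\big|\leq a_j-a_i+2e^{-1}+1.
\]
An integer variable $J$ satisfies $H(J)\leq\log(2e(\E|J|+\frac14))$. To see this, add an independent uniform variable on $[-\frac12,\frac12]$ and compare with a Laplace density. Since $2e^{-1}+\frac54<2$, subadditivity and concavity give
\begin{equation}\label{eq:diff}
H\big(M^{(j)}-M^{(i)}\big)\leq n\kappa(a_j-a_i).
\end{equation}
Applied to the pair $(0,i)$, this proves (\ref{eq:l2}).

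Finally, $M^{(i)}$ is a function of $(U^{(i)},Y)$, so
\begin{align*}
n(a_i+b_i)&=I(U^{(i)};Y,M^{(i)})\\
&\leq I(U^{(i)};Y,M^{(i+1)})+H\big(M^{(i+1)}-M^{(i)}\big).
\end{align*}
The variables $U^{(i)}\to U^{(i+1)}\to(Y,M^{(i+1)})$ form a Markov chain. The first term on the right is therefore at most $nC$, and (\ref{eq:diff}) gives (\ref{eq:l3}).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:log}(Iterated logarithm law)
Let $R=\Rna(D)<\infty$. For every $L\geq1$,
\begin{equation}\label{eq:main}
0\leq r^c(D)-\Rna_L(D)\leq\log^{(L)}R+7.
\end{equation}
For every $L>\log^*R$,
\begin{equation}\label{eq:long}
r^c(D)-\Rna_L(D)\leq\frac{18}{\sqrt{L-\log^*R}}.
\end{equation}
In particular, $\lim_{L\to\infty}\Rna_L(D)=r^c(D)$.
\end{theorem}
\begin{proof}
The case $L=1$ follows from (\ref{eq:gap}). For $L\geq2$, it suffices to bound $r^c(D)-C$ for chains with $C\leq r^c(D)$. Put $S_i=a_i-a_0$. We claim that
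\begin{equation}\label{eq:S}
S_{L-j}\leq2\log^{(j)}R+18,\qquad1\leq j\leq L-1.
\end{equation}
For $j=1$, this follows from $S_{L-1}\leq r^c(D)-R$ and (\ref{eq:gap}).

For $1\leq i\leq L-2$, the three parts of Lemma~\ref{lem:lev} give
\[
C\leq r^c(D)\leq C-S_i+\kappa(S_i)+\kappa(S_{i+1})+1+e^{-1}.
\]
Using $\kappa(S_i)\leq S_i/2+\log(4e)$, we obtain
\[
S_i\leq2\log(S_{i+1}+2)+11.
\]
If $S_{i+1}\leq2x+18$, then $S_{i+1}+2\leq22\max\{x,1\}$. Since $2\log22+11<18$, it follows that $S_i\leq2\log^{(1)}x+18$. This proves (\ref{eq:S}) by induction.

Now use (\ref{eq:l1}), then (\ref{eq:l3}) with $i=0$, and then (\ref{eq:S}) with $j=L-1$:
\begin{align*}
r^c(D)-C&\leq\kappa(S_1)+1+e^{-1}\\
&\leq\log^{(L)}R+\log(44e)+1+e^{-1}.
\end{align*}
The constant is less than $7$, which proves (\ref{eq:main}).

Let $k=L-\log^*R\geq1$. Then $\log^{(L)}R=0$, so (\ref{eq:main}) implies (\ref{eq:long}) if $k\leq4$. Suppose $k\geq5$. By (\ref{eq:S}), $S_k\leq20$, so one of the first $k$ increments $a_{i+1}-a_i$ is at most $20/k$. By (\ref{eq:near}),
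\[
r^c(D)-C\leq20/k+2\sqrt{20/k}\leq18/\sqrt k.\qedhere
\]
\end{proof}

\begin{remark}
The recursion has a simple reading. A noisy link saves rate by hiding the level. To hide $g$ nats, it must spread the level over about $e^g$ values, which adds about $e^g$ nats of noise to the signal. The next link has to carry this noise, so it must hide about $e^g$ nats to break even. The next theorem follows this pattern.
\end{remark}

\begin{theorem}\label{th:sharp}(Sharpness)
For every $L\geq1$ and $R>0$, there is an IID source with finite source and reproduction alphabets and a $\{0,1\}$-valued distortion such that $\Rna(0)\leq R$ and
\[
r^c(0)-\Rna_L(0)\geq\log^{(L)}R-3.
\]
A chain of horizon one achieves this saving.
\end{theorem}
\begin{proof}
Put $x_0=\log^{(L)}R$. If $x_0\leq3$, a constant source will do. Otherwise let $x_i=e^{x_{i-1}}$, so that $x_L=R$. Put $N_i=\lceil x_i\rceil$ and $N=N_L$. Since $x_i\geq2x_{i-1}$, induction gives
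\begin{equation}\label{eq:tower}
\textstyle\sum_{j=1}^{i-1}x_j\leq2(x_{i-1}-x_0),\qquad1\leq i\leq L.
\end{equation}
A source letter is a string of $J_0$ fair bits, where $J_0$ is uniform on $\{0,\ldots,N-1\}$. A reproduction letter is a string of $2N$ bits. Let $\rho(x,y)=0$ if $x$ is a prefix of $y$, and $\rho(x,y)=1$ otherwise. Write $\mu=\E J_0\log2$. Padding the source letter with fair bits shows that $\Rna(0)\leq\mu\leq R$.

{\it Causal codes.} Take a causal code with zero distortion and condition on $X_{<t}$. The strings mapped to one output have distinct lengths. If the shortest has length $j_0$, their conditional probabilities are $2^{-(j-j_0)}/s$ with $1\leq s\leq2$. The entropy of this distribution is at most $\log s+\log2\sum_{d\geq0}d2^{-d}\leq3\log2$. We have $H(Y)\geq\sum_tH(Y_t|X_{<t})$ and $H(X_t)=\mu+\log N$. Therefore
\begin{equation}\label{eq:dig}
r^c(0)\geq\mu+\log N-3\log2.
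\end{equation}

{\it The chain.} For $i<L$, link $i$ appends $\Delta_i$ fair bits, where the $\Delta_i$ are independent and uniform on $\{0,\ldots,N_i-1\}$. The last link pads the string to length $2N$ with fair bits. Let $J_i$ be the length after link $i<L$. By (\ref{eq:tower}), $J_i\leq N-1+2x_{L-1}\leq2N-1$, so $H(J_i)\leq\log(2N)$. Since $\E\Delta_j\leq x_j/2$, (\ref{eq:tower}) also gives
\[
\E J_{i-1}\log2\leq\mu+\log N_i-x_0,\qquad1\leq i\leq L.
\]
Every string in the chain is uniform given its length. For $i<L$, it follows that
\begin{align*}
I(U^{(i-1)};U^{(i)})&=H(J_i)+\E J_{i-1}\log2-\log N_i\\
&\leq\mu+\log(2N)-x_0.
\end{align*}
The last link carries $\E J_{L-1}\log2\leq\mu+\log N-x_0$ nats. The distortion is zero. By (\ref{eq:dig}), the saving is at least $x_0-4\log2>x_0-3$.
\end{proof}

\section{Applications via Channels and Examples}

In this section, we apply the bounds to noisy links, and then to three sources.

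\noindent{\bf Zero-Delay Line Codes.} Nodes $0,\ldots,L$ are joined by $L$ links with independent noises. In slot $t$, node $0$ observes $X_t$, the links are used in order, and node $L$ outputs $Y_t$. A node may use everything it has observed so far and the past outputs of its own outgoing link. It may also use a variable $Z$ shared by all nodes, which is independent of the source and the noises. Private randomness is included in $Z$.

We allow two kinds of links. The first is a memoryless channel, used a fixed number of times per slot, possibly under an average cost constraint. Its capacity is measured in nats per slot. The second is the white Gaussian channel $dB_s=A_s\,ds+dW_s$, with $W$ a standard Brownian motion, on a subinterval of the slot. Here the coding rule must give this equation a unique strong solution. The capacity equals the permitted mean energy $\frac12\E\int A_s^2\,ds$ per slot \cite{kzz}. Costs and energies are averaged over the horizon and over all randomness.

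\noindent{\bf Noisy Coding Theorem.} Let $E_L(D)$ be the infimum of the energies $E$ for which some line code has distortion at most $D$ on $L$ white Gaussian links, each of energy at most $E$.

\begin{theorem}\label{th:line}(Lines of noisy links)
Suppose $\Rna(D)<\infty$. If a line code on $L$ links of capacity at most $C$ has distortion at most $D$, then $C\geq\Rna_L(D)$. Moreover,
\[
\Rna_L(D)\leq E_L(D)\leq r^c(D),\qquad\lim_{L\to\infty}E_L(D)=r^c(D).
\]
\end{theorem}
\begin{proof}
Let $U_t^{(i)}$ be the output of link $i$ in slot $t$. Given $Z$, the sequence $U^{(i)}$ is a causal function of $U^{(i-1)}$ and the noise of link $i$. The usual converse for channels with feedback, or \cite{kzz} in the Gaussian case, gives $I(U^{(i-1)};U^{(i)}|Z)\leq nC$. Replace $U^{(L)}$ by $Y$ and apply Lemma~\ref{lem:ts}. This proves both lower bounds.

For the upper bound, we first send a bit $V$ with $P(V=1)=r$, without error and with energy at most $h(r)$. The scheme is a continuous-time form of the one-bit scheme in \cite{ppv}; see \cite{kpv} for nonuniform messages. Any time interval can be stretched to $[0,\infty)$ at no cost in energy. Indeed, for a smooth bijection $\gamma$ onto $[0,\infty)$ with $\gamma'>0$, send $\sqrt{\gamma'(u)}A_{\gamma(u)}$ and let the receiver form $\int\sqrt{\gamma'}\,dB$.

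On $[0,\infty)$, both ends compute $O$ from $B$ by solving
\[
O_s=B_s+\int_0^s\widehat V_u\,du,\qquad
\widehat V_u=\frac{re^{O_u-u/2}}{1-r+re^{O_u-u/2}}.
\]
This is a pathwise Lipschitz equation. The sender uses $A_s=V-\widehat V_s$. Then $O_s=Vs+W_s$, so $O_s/s\to V$ almost surely, and $\widehat V_s=\E[V|O_{\leq s}]$. Duncan's formula \cite{duncan} gives, for every $T$,
\[
\tfrac12\E\int_0^T(V-\widehat V_s)^2ds=I(V;O_{\leq T})\leq h(r).
\]

Now take a causal code of finite rate. Given $Y_{<t}$, list the possible values of $Y_t$. On disjoint subintervals, send the answers to the questions ``is it the first?'', ``is it the second?'', and so on, until the answer is yes. Use the current conditional probability as $r$ each time. By the chain rule, the mean energy is at most $H(Y_t|Y_{<t})$. Each relay recovers $Y_t$ and does the same. Thus $E_L(D)\leq r^c(D)$, and the limit follows from Theorem~\ref{th:log}.
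\end{proof}

The saving in Theorem~\ref{th:sharp} is also operational. Regard the $i$th kernel $Q_i$ as a discrete memoryless channel. Following \cite{grv}, give the input $u$ the relative entropy cost $\mathbb D(Q_i(\cdot|u)\|P_{U^{(i)}})$, and allow the mean cost $I(U^{(i-1)};U^{(i)})$. For any input law, mutual information is at most mean cost. The capacity is therefore $I(U^{(i-1)};U^{(i)})$, and uncoded transmission realizes the chain.

\begin{remark}
Feedback that spans several links can break the Markov property used above, and is not covered. We do not claim that the order $L^{-1/2}$ in (\ref{eq:long}) is optimal.
\end{remark}

\subsection{Finite Markov Sources: Long Lines of Discrete Channels}

On a fixed discrete channel, a long line need not attain $r^c$, but regeneration is still asymptotically optimal. Let $Q$ have finite alphabets and be used once per slot, without a cost constraint. Let $\alpha$ be the largest number of inputs with pairwise disjoint output supports. Write $D_L(Q)$ for the infimum of the distortions of line codes on $L$ copies of $Q$. Write $D^\circ(\alpha)$ for the same infimum on one noiseless link with $\alpha$ letters. The next theorem carries the zero-error phenomenon of \cite{nft} over to relays with feedback and unlimited memory.

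\begin{theorem}\label{th:dmc}
For a stationary, irreducible, aperiodic finite Markov source and bounded $\rho$,
\[
\lim_{L\to\infty}D_L(Q)=D^\circ(\alpha).
\]
\end{theorem}
\begin{proof}
Forwarding $\alpha$ distinguishable inputs gives $D_L(Q)\leq D^\circ(\alpha)$. For the converse, scale so that $\rho\leq1$. Fix $T$ and a line code. By repeating the code, assume that $T$ divides its horizon. Represent each channel use as an independent random map whose values at the inputs $x$ are independent, with laws $Q(\cdot|x)$. There is $\theta>0$ such that any two inputs with intersecting supports receive the same output with probability at least $\theta$.

Consider a window of $T$ slots. Let $\Omega$ consist of $Z$, all the random maps, and the source letters before the window. Let ${\cal T}_1$ be the tree of all output strings of length at most $T$. Given $\Omega$, relay $i$ and link $i+1$ define a causal map on such strings. Let ${\cal T}_{i+1}$ be the image of ${\cal T}_i$ under this map. Then $|{\cal T}_{i+1}|\leq|{\cal T}_i|$, and ${\cal T}_i$ is independent of the maps of link $i+1$.

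Call a tree {\it wide} if some vertex has more than $\alpha$ children. If ${\cal T}_i$ is wide, take the first such vertex. Two of its children lead to inputs of link $i+1$ with intersecting supports. These inputs do not depend on the random map of that link in the current slot. Hence the two children have the same image with conditional probability at least $\theta$, and
\[
\E\big(|{\cal T}_i|-|{\cal T}_{i+1}|\big)\geq\theta P({\cal T}_i\text{ is wide}).
\]
Summing shows that $P({\cal T}_i\text{ is wide})\leq|{\cal T}_1|/(\theta(L-1))$ for some $i$.

Fix a value of $\Omega$ for which this tree is not wide. In the window, the system then amounts to a zero-delay code with $\alpha$ letters, which name the successive children in ${\cal T}_i$. Its source is the Markov chain with some initial law. An encoder for the stationary source can simulate this chain causally. It runs an independent copy until the copy meets the true source, and then follows the source. The mean meeting time is at most a constant $c$ that depends only on the transition matrix. So the conditional distortion in the window is at least $D^\circ(\alpha)-c/T$. Averaging gives
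\[
D_L(Q)\geq D^\circ(\alpha)-\frac cT-\frac{|{\cal T}_1|}{\theta(L-1)}.
\]
Let $L\to\infty$ and then $T\to\infty$.
\end{proof}

\subsection{BSMS($p$): No Matching over Two Links}

Consider the binary symmetric Markov source with transition probability $0<p\leq\frac12$ and Hamming distortion. Put $p*u=p+u-2pu$ and $G(u)=h(p*u)-h(u)$. By \cite[Th.~4]{skc}, $\Rna(D)=G(D)$ for $D\leq\frac12$.

\begin{corollary}
For $0<D<\frac12$, we have $\Rna_2(D)>G(D)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:relay}, it suffices to show that $r^c(D)>G(D)$. For a causal code, let $\epsilon_t$ be the smaller posterior probability of $X_t$ given $Y_{\leq t}$. The time average of $\E\epsilon_t$ is at most $D$. We have $H(X_{t+1}|Y_{\leq t})=\E h(p*\epsilon_t)$ and $H(X_1)\geq H(X_{n+1}|Y)$. The chain rule therefore gives
\[
\textstyle H(Y)\geq\sum_t\E G(\epsilon_t)+\sum_tH(Y_t|X_t,Y_{<t}).
\]
The identity $(p*u)(1-p*u)=p(1-p)+(1-2p)^2u(1-u)$ shows that $G''>0$. Also $G'(\frac12)=0$, so $G$ is decreasing on $[0,\frac12]$.

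Suppose the rates of a sequence of codes tend to $G(D)$. By repetition, let their horizons tend to infinity, and choose $t$ uniformly. Strict convexity forces $\epsilon_t\to D$ and $\epsilon_{t-1}\to D$ in probability. The average of $H(Y_t|X_t,Y_{<t})$ also tends to zero. Thus, with probability tending to one, the law of $X_t$ given $Y_{<t}$ has smaller mass near $p*D$, and the kernel from $X_t$ to $Y_t$ is near a deterministic map. A bijection makes $\epsilon_t$ near $0$, and a constant map makes it near $p*D$. Both contradict $\epsilon_t\to D$, since $0<D<p*D$.
\end{proof}

\subsection{Gauss-Markov and Binary Vector Sources: Rate Loss}

\noindent{\bf Scalar Gauss-Markov Source.} Let $X_{t+1}=\lambda X_t+V_t$ be stationary, with $|\lambda|<1$, IID noise $V_t\sim N(0,v)$ and squared error distortion. For small $D$, $\Rna(D)=\frac12\log(\lambda^2+v/D)$, and one Gaussian link of this capacity with feedback attains $D$ \cite{tsm}. The high resolution theorem of \cite{lz}, applied to this source, states that $r^c(D)=\frac12\log\frac{2\pi ev}{12D}+o(1)$ as $D\to0$. Theorem~\ref{th:line} gives
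\[
\lim_{D\to0}\lim_{L\to\infty}\big(E_L(D)-\Rna(D)\big)=\tfrac12\log\frac{\pi e}{6}.
\]
This is the space-filling loss of about $0.25$ bit. One matched link avoids it. By Theorems~\ref{th:log} and \ref{th:line}, no choice of links or relays in our model avoids any part of it in this limit.

\noindent{\bf Vectors of Fair Bits.} Let the letters be independent blocks of $k$ fair bits, with normalized Hamming distortion, and fix $0<D<\frac12$. Uncoded transmission over $k$ binary symmetric channels attains $\Rna(D)=k(\log2-h(D))$. Causal codes pay the familiar redundancy $\frac12\log k$ (cf.\ \cite{zyw}), as the following argument shows.

Let $B(d)$ be the size of a Hamming ball of radius $d$. Given $X_{<t}$, the code is a quantizer. Order the points of one of its cells ${\cal A}$ by their distance $d$ from the reproduction. The $j$th point has $B(d)\geq j$, so the mean of $\log B(d)$ over the cell is at least $\log|{\cal A}|-1$. Put $s=\log\frac{1-D}{D}$. Then
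\begin{align*}
&B(d)e^{-sd}(1-D)^k\\
&\quad=\sum_{j\leq d}\binom kjD^j(1-D)^{k-j}e^{-s(d-j)}=O(k^{-1/2}),
\end{align*}
uniformly in $d$. Since $H(Y_t|X_{<t})=k\log2-\E\log|{\cal A}|$, averaging over $t$ gives $r^c(D)\geq\Rna(D)+\frac12\log k-O(1)$. By Theorems~\ref{th:log} and \ref{th:line}, two links of capacity at most $C$ can deliver distortion $D$ only if
\[
C\geq k\big(\log2-h(D)\big)+\tfrac12\log k-\log\log k-O(1),
\]
where the constant depends only on $D$. A single relay thus brings back the whole leading term of the redundancy that uncoded transmission removes.

\end{document}
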